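\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\nm}[1][]{n_{[m]#1}}
\newcommand{\pim}{\pi_{[m]}}
\newcommand{\rhom}{\rho_{[m]}}
\newcommand{\mum}{\mu_{[m]}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\title{\bf Consistency of the sharp variance estimator in stratified randomized experiments: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance of a treatment effect estimator is not identified in a finite population, so design-based inference uses an upper bound. Yu, Zhu and Liu state that the plug-in estimator of the sharp bound is consistent in stratified experiments, whether the strata are large or small. That statement is false, so it has no proof at full strength. With strata of size four, the estimator can equal half of its target under every assignment. We give a short proof that covers every case in which the conclusion is true. Under the original assumptions, with $n$ units in $M$ strata, the estimator has variance $O(1/n)$ and bias $O\{(M/n)^{1/2}\}$. The conclusion holds if and only if the bias vanishes, and in particular whenever $M/n\to0$. The proof rests on the slope of a concave function and the variance of a sample proportion. If $M/n\not\to0$, no estimator of the sharp bound is consistent for all admissible populations. We also work out the consequences for the causal bootstrap.
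\end{abstract}

\section{Introduction}

Stratified randomization assigns treatment separately within groups of similar units. In a design-based analysis the potential outcomes are fixed, and the variance of the difference in means depends on how the two potential outcomes are paired, which is never observed \citep{neyman}. \citet{agl} estimated the largest variance compatible with the two marginal distributions. \citet{yzl}, henceforth YZL, applied that estimator within strata. Their Theorem~1, on which their Wald and rank-preserving bootstrap intervals both rest, asserts consistency for strata of any size with at least two units per arm. It is the subject of this paper.

Existing consistency arguments pass through the convergence of empirical distributions. For one stratum, \citet{agl} use a Glivenko--Cantelli lemma, a Skorohod representation and uniform integrability, and they note the extension to blocks of growing size. \citet{mg} use a Glivenko--Cantelli theorem and metrics for weak convergence, and allow regression adjustment. Both papers need fewer moments than YZL but assume a limiting distribution. Closest to our result, \citet{wang} use Wasserstein distances in a completely randomized experiment with $M$ covariate cells, assuming that $M^2\log M/n\to0$ and that every cell has size at least of order $n/M$. YZL describe a proof that proceeds from Bobkov's inequality to a concentration inequality, and then to a Glivenko--Cantelli theorem with rates.

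The first contribution of this paper is a counterexample to that theorem and a short proof of its correct form. We keep the assumptions of YZL and determine exactly when their conclusion holds. The proof is one mean-square bound for a single stratum, summed over the strata. It needs no exponential inequality, uniform convergence, truncation or limiting distribution, and the same bound serves for strata of all sizes.

The second contribution shows that the restriction cannot be avoided. Our sufficient condition on the design is that the average stratum size $n/M$ diverges. Without it, no estimator is consistent for the sharp bound over all admissible populations.

The third contribution concerns the causal bootstrap of \citet{im}, as extended to strata by YZL. Their Theorems~2--4 also fail for bounded strata. We recover a bootstrap central limit theorem when $M/n\to0$. We do not prove a corrected second-order refinement.

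Section~\ref{sec:sre} fixes the setting. Section~\ref{sec:var} treats the variance estimator and Section~\ref{sec:boot} the bootstrap. Section~\ref{sec:dis} concludes. The Supplementary Material at the end contains the proofs, starting with that of the main result.

\section{Stratified Randomized Experiments}
\label{sec:sre}

Unit $i=1,\dots,n$ has fixed potential outcomes $Y_i(1)$ and $Y_i(0)$. Stratum $m=1,\dots,M$ contains $\nm$ units, written $i\in[m]$. Independently across strata, a simple random sample of $\nm[1]$ units is treated ($Z_i=1$), and the other $\nm[0]$ units are controls ($Z_i=0$). We observe $Y_i=Y_i(Z_i)$. Throughout, $2\le\nm[1]\le\nm-2$. Put $\pim=\nm/n$ and $\rhom=\nm[1]/\nm$.

The estimand is $\tau=n^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$. Its estimator is $\hat\tau=\sum_m\pim\hat\tau_{[m]}$, where $\hat\tau_{[m]}$ is the difference in means in stratum $m$. Let $S^2_{[m]1}$, $S^2_{[m]0}$ and $S^2_{[m]\tau}$ be the variances of $Y_i(1)$, $Y_i(0)$ and their difference in that stratum, with divisor $\nm-1$. Neyman's formula gives
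\[
\sigma^2=n\,\var(\hat\tau)=\sum_m\pim\left(\frac{S^2_{[m]1}}{\rhom}+\frac{S^2_{[m]0}}{1-\rhom}-S^2_{[m]\tau}\right).
\]
All limits are taken as $n\to\infty$.

\begin{condition}\label{c1}
There is a constant $c>0$ such that $c\le\rhom\le1-c$ for all $m$ and $n$.
\end{condition}

\begin{condition}\label{c2}
There are constants $\delta,K>0$ such that $n^{-1}\sum_i|Y_i(z)|^{4+\delta}\le K$ for $z=0,1$ and all $n$.
\end{condition}

\begin{condition}\label{c3}
The quantities $\sum_m\pim S^2_{[m]1}/\rhom$, $\sum_m\pim S^2_{[m]0}/(1-\rhom)$ and $\sigma^2$ have finite positive limits.
\end{condition}

Conditions~\ref{c2} and \ref{c3} restate Conditions~4(i) and 3 of YZL. Their Condition~1 also asks the $\rhom$ to converge. We do not need this, and our two examples satisfy it.

\begin{proposition}\label{prop:clt}
Under Conditions~\ref{c1} and \ref{c2}, if $\liminf\sigma^2>0$, then $\sqrt n(\hat\tau-\tau)/\sigma\dto\mathcal N(0,1)$.
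\end{proposition}

Proposition~\ref{prop:clt} is known \citep{bf,ly}, and YZL quote it. To be self-contained, we include a short proof based on the coupling of \citet{hajek}.

\section{Sharp Variance Estimator}
\label{sec:var}

For finitely supported distribution functions $P$ and $Q$, with left-continuous inverses $P^{-1}$ and $Q^{-1}$, define
\[
\Gamma(P,Q)=\int_0^1P^{-1}(u)\{Q^{-1}(u)-\bar Q\}\dd u,\qquad \bar Q=\int_0^1Q^{-1}(u)\dd u .
\]
This is the covariance of the co-monotonic coupling, which is the largest covariance with these marginals \citep{hoeffding}. It is symmetric, and $\Gamma(P,P)$ is the variance of $P$.

Let $G_{[m]}$ and $F_{[m]}$ be the distribution functions of $Y_i(1)$ and $Y_i(0)$ in stratum $m$. Let $\hat G_{[m]}$ and $\hat F_{[m]}$ be those of the outcomes observed in its two arms, and let $s^2_{[m]z}$ be the sample variance in arm $z$, with divisor $\nm[z]-1$. The sharp bound and its estimator are $\sigma_S^2=\sum_m\pim v_{[m]}$ and $\hat\sigma_S^2=\sum_m\pim\hat v_{[m]}$, where
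\begin{align*}
v_{[m]}&=\frac{\nm[0]}{\nm[1]}S^2_{[m]1}+\frac{\nm[1]}{\nm[0]}S^2_{[m]0}+\frac{2\nm}{\nm-1}\Gamma(G_{[m]},F_{[m]}),\\
\hat v_{[m]}&=\frac{\nm[0]}{\nm[1]}s^2_{[m]1}+\frac{\nm[1]}{\nm[0]}s^2_{[m]0}+\frac{2\nm}{\nm-1}\Gamma(\hat G_{[m]},\hat F_{[m]}).
\end{align*}
Thus $\sigma^2\le\sigma_S^2$, with equality when the potential outcomes are co-monotonic in every stratum. The last assumption is Condition~4(ii) of YZL.

\begin{condition}\label{c4}
The bound $\sigma_S^2$ has a finite positive limit.
\end{condition}

Theorem~1 of YZL asserts that these assumptions imply
\begin{gather}
\hat\sigma_S^2-\sigma_S^2=o_P(1),\label{eq:cons}\\
\sqrt n(\hat\tau-\tau)/\hat\sigma_S\dto\mathcal N(0,\lim\sigma^2/\sigma_S^2).\label{eq:stud}
\end{gather}
They expressly include the case of many strata of bounded size. Both assertions can fail in that case.

\begin{example}\label{ex1}
Let every stratum have four units, two of them treated, with $Y_i(1)=Y_i(0)$ taking the values $0,0,0,1$. Then $S^2_{[m]z}=1/4$ and $\sigma^2=\sigma_S^2=1$, so all the assumptions hold. Under every assignment, one arm of each stratum shows $\{0,0\}$ and the other shows $\{0,1\}$. The sample variances are $0$ and $1/2$, and $\Gamma(\hat G_{[m]},\hat F_{[m]})=0$. Hence $\hat\sigma_S^2=1/2$ identically.

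Moreover, $\sqrt n(\hat\tau-\tau)$ is $M^{-1/2}$ times a sum of $M$ independent fair signs. The limit in \eqref{eq:stud} is therefore $\mathcal N(0,2)$ instead of $\mathcal N(0,1)$. The nominal $95\%$ Wald interval has limiting coverage of about $83\%$.
\end{example}

In Example~\ref{ex1} the pooled distribution functions $\sum_m\pim\hat G_{[m]}$ and $\sum_m\pim\hat F_{[m]}$ are uniformly consistent. This does not help, because $\Gamma$ is nonlinear and is applied before pooling. The simulations of YZL point the same way. For additive effects and equal propensity scores, their Table~2 reports $\hat\sigma_S/\sigma=0.89$ at $\nm=10$ and $0.96$ at $\nm=40$, and neither value changes when $M$ doubles.

The correct statement involves the bias $b_n=E(\hat\sigma_S^2)-\sigma_S^2$.

\begin{theorem}[Exact scope of consistency]\label{thm:main}
(i) Under Conditions~\ref{c1} and \ref{c2}, there is a constant $A$ depending only on $(c,\delta,K)$ such that
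\[
\var(\hat\sigma_S^2)\le A/n,\qquad |b_n|\le A(M/n)^{1/2}.
\]
(ii) Under Conditions~\ref{c1}--\ref{c4}, each of \eqref{eq:cons} and \eqref{eq:stud} holds if and only if $b_n\to0$. In particular, both hold if $M/n\to0$.
\end{theorem}

The condition $M/n\to0$ allows any mixture of stratum sizes whose average diverges, however slowly. Theorem~\ref{thm:main} follows from one inequality. Define $\mum\ge0$ by $\mum^{4+\delta}=\nm^{-1}\sum_{i\in[m]}\{|Y_i(1)|^{4+\delta}+|Y_i(0)|^{4+\delta}\}$.

\begin{lemma}\label{lem}
Under Condition~\ref{c1}, $E(\hat v_{[m]}-v_{[m]})^2\le A\mum^4/\nm$, where $A$ depends only on $(c,\delta)$.
\end{lemma}

To prove the lemma we write $\Gamma(P,Q)=\int\psi\{P(y)\}\dd y$ with $\psi$ concave. This is the covariance formula of \citet{hoeffding} with one integration carried out, and it is familiar from the theory of $L$-statistics \citep[Chapter~8]{serfling}. We then integrate the pointwise standard deviation of the empirical distribution function, as is standard for the Wasserstein distance on the line \citep{bl}. Concavity connects the two steps. It bounds the error by an integral of $|\hat G_{[m]}-G_{[m]}|$ against a nonrandom weight, uniformly in the other marginal. The dependence between the two arms therefore never has to be analyzed.

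The next result shows that the condition $M/n\to0$ and the order of the bias bound are both best possible, whatever the estimator. An estimator here is any function $\hat V$ of the design and the observed data.

\begin{theorem}[Necessity of growing strata]\label{thm:lower}
Fix a sequence of designs satisfying Condition~\ref{c1} and a sequence of estimators $\hat V$.

(i) For each design, some population with outcomes in $\{0,1\}$ has $|E(\hat V)-\sigma_S^2|\ge(8n)^{-1}\sum_m\nm^{1/2}$. For strata of equal size this lower bound is $(M/n)^{1/2}/8$.

(ii) If $M/n\not\to0$, then along a subsequence there are populations with outcomes in $\{0,1\}$ that satisfy Conditions~\ref{c2}--\ref{c4} and for which $\hat V-\sigma_S^2$ does not tend to zero in probability.
\end{theorem}

\section{Causal Bootstrap Based on Rank-preserving Imputation}
\label{sec:boot}

A unit with rank $j$ in arm $z$ of stratum $m$ is given the potential outcomes $\{\hat G_{[m]}^{-1}(u),\hat F_{[m]}^{-1}(u)\}$, where $u=j/\nm[z]$. In the absence of ties this is the rule of YZL. We break ties arbitrarily, whereas their formula gives tied units their largest rank. The bootstrap repeats the randomization on the imputed population. Stars denote quantities computed from that population, and $\pr^*$ denotes probability given the original data. Put
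\[
T=\frac{\sigma_S}{\sigma}\,\frac{\sqrt n(\hat\tau-\tau)}{\hat\sigma_S},\qquad T^*=\frac{\sqrt n(\hat\tau^*-\tau^*)}{\hat\sigma_S^*}.
\]

Theorem~2 of YZL asserts that $T^*$ is asymptotically standard normal, and their Theorem~3 gives an Edgeworth expansion for $T$. Their Theorem~4 asserts that the distribution function of $T$ is within $O(n^{-1/2})$ of the standard normal one, $\Phi$, and within $o_P(n^{-1/2})$ of that of $T^*$. One example without ties contradicts all three theorems.

\begin{example}\label{ex2}
Use the design of Example~\ref{ex1}, and let $Y_i(1)=Y_i(0)$ take the values $m/M+j$, $j=0,1,2,3$, in stratum $m$. Then $\sigma^2=\sigma_S^2=20/3$ and Conditions~\ref{c1}--\ref{c4} hold. The further Conditions~5 and 6 of YZL also hold. The outcomes are bounded and co-monotonic, the pooled marginals converge to the non-lattice uniform law on $[0,4]$, and $\log\nm/\log n\to0$. Their functionals $W(G,F)$ and $V(G,F,H)$ are smooth, being polynomials in first and second moments.

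If the two arms of a stratum have ranges $\alpha$ and $\beta$, then $\hat v_{[m]}=(\alpha^2+\beta^2)/2+2\alpha\beta/3$. Up to order, $(\alpha,\beta)$ is $(1,1)$, $(2,2)$ or $(1,3)$, each with probability $1/3$. Hence $\hat\sigma_S^2\to46/9$ in probability, and
\[
T\dto\mathcal N(0,30/23).
\]
An imputed stratum consists of two copies of a low unit and two copies of a high unit, so $v^*_{[m]}=(\alpha+\beta)^2/3$, which has mean $4$. With bootstrap probability $2/3$ each arm receives one unit of each kind, and then $\hat v^*_{[m]}=\hat v_{[m]}$. Otherwise $\hat v^*_{[m]}=0$. Thus $\sigma^{*2}\to4$ and $\hat\sigma_S^{*2}\to92/27$ in probability. The strata contribute independent bounded terms, so conditionally on the data
\[
T^*\dto\mathcal N(0,27/23)\quad\text{in probability}.
\]
The two limits differ from each other and from $\mathcal N(0,1)$, contradicting Theorems~2 and 4 of YZL. Exchanging the arms changes the sign of $\hat\tau-\tau$ and preserves $\hat\sigma_S$. The two correction terms in their Theorem~3, which are multiples of $E\{(\hat\tau-\tau)(\hat\sigma_S^2-\sigma_S^2)\}$ and $E(\hat\tau-\tau)^3$, therefore vanish. That theorem would then give $T\dto\mathcal N(0,1)$, so it fails too.
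\end{example}

The constant in Theorem~\ref{thm:main}(i) is uniform over populations, so the bounds also apply to the imputed population. This restores first-order validity when the strata grow.

\begin{theorem}[Bootstrap CLT for growing strata]\label{thm:boot}
Under Conditions~\ref{c1}--\ref{c4}, if $M/n\to0$, then $\sup_t|\pr^*(T^*\le t)-\Phi(t)|=o_P(1)$.
\end{theorem}

\section{Conclusion and future work}
\label{sec:dis}

Under the assumptions of YZL, the sharp variance estimator always concentrates around its mean at the rate $n^{-1/2}$, but the mean may be far from the sharp bound. Consistency for all admissible populations is possible exactly when the average stratum size diverges, and the plug-in estimator then achieves it. When many strata are small, the Neyman-type estimator remains conservative \citep{ly} and is the safer choice.

We leave open which conditions give a second-order refinement in stratified experiments. Such a result must account for $b_n$, which by Theorem~\ref{thm:lower}(i) can be of order $n^{-1/2}$ even with one stratum. Our examples do not concern Theorem~5 of YZL, which treats paired experiments with a different variance estimator.

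\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

The constant $A$ may change from line to line.

\subsection{Proof of Lemma~\ref{lem}}

Drop the stratum index, and write $N,N_1,N_0$ for $\nm,\nm[1],\nm[0]$. Put $\|Q\|=(\int_0^1|Q^{-1}|^4)^{1/4}$. Each arm contains at least $cN$ units, so under every assignment
\begin{equation}\label{eq:norm}
\|G\|,\ \|F\|,\ \|\hat G\|,\ \|\hat F\|\le c^{-1/4}\mu .
\end{equation}

\emph{Step 1: changing one marginal.} Fix $Q$ and let $\psi(a)=\int_a^1\{Q^{-1}(u)-\bar Q\}\dd u$. Since $Q^{-1}$ is nondecreasing, $\psi$ is concave. Also $\psi(0)=\psi(1)=0$, so $\psi\ge0$. For $y_0$ below the support of $P$ we have $P^{-1}(u)=y_0+\int_{y_0}^\infty I\{P(y)<u\}\dd y$. Fubini's theorem gives
\begin{equation}\label{eq:rep}
\Gamma(P,Q)=\int_{\mathbb R}\psi\{P(y)\}\dd y\ge0 .
\end{equation}

Let $0<a<1$ and $t=\min(a,1-a)$. By concavity, every chord of $\psi$ with an endpoint at $a$ has slope between $-\psi(a)/(1-a)$ and $\psi(a)/a$. H\"older's inequality on the shorter of $(0,a)$ and $(a,1)$ gives $\psi(a)\le2\|Q\|t^{3/4}$. Hence
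\[
|\psi(b)-\psi(a)|\le2\|Q\|\,t^{-1/4}|b-a|\qquad(0\le b\le1).
\]
Now take $a=G(y)$ and $b=\hat G(y)$, and write $t(y)=\min\{G(y),1-G(y)\}$. Wherever $t(y)=0$ we have $\hat G(y)=G(y)$. So for every assignment and every $Q$,
\begin{equation}\label{eq:lip}
|\Gamma(\hat G,Q)-\Gamma(G,Q)|\le2\|Q\|R_1,\qquad R_1=\int_{t(y)>0}\frac{|\hat G(y)-G(y)|}{t(y)^{1/4}}\dd y .
\end{equation}

\emph{Step 2: the sampling error.} The sample proportion $\hat G(y)$ has mean $G(y)$ and variance at most $t(y)/N_1$. Markov's inequality gives $t(y)\le\min\{1,(\mu/|y|)^{4+\delta}\}$. By Minkowski's integral inequality,
\begin{equation}\label{eq:R}
(ER_1^2)^{1/2}\le N_1^{-1/2}\int_{\mathbb R}t(y)^{1/4}\dd y\le\frac{2(1+4/\delta)\mu}{(cN)^{1/2}} .
\end{equation}
Both \eqref{eq:lip} and \eqref{eq:R} also hold for the control arm, with $R_0$ defined from $F$ and $\hat F$.

\emph{Step 3: the three terms of $v$.} We have
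\[
v=\frac{N}{N-1}\left\{\frac{N_0}{N_1}\Gamma(G,G)+\frac{N_1}{N_0}\Gamma(F,F)+2\Gamma(G,F)\right\}.
\]
To obtain $\hat v$, first replace $G,F$ by $\hat G,\hat F$, one argument at a time. By \eqref{eq:norm}, \eqref{eq:lip} and the symmetry of $\Gamma$, the value changes by at most $A\mu(R_1+R_0)$. Then replace the factor $N/(N-1)$ in the first two terms by $N_1/(N_1-1)$ and $N_0/(N_0-1)$. By \eqref{eq:norm}, the value changes by at most $A\mu^2/N$. Therefore
\[
|\hat v-v|\le A\mu(R_1+R_0)+A\mu^2/N,
\]
and \eqref{eq:R} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

(i) Condition~\ref{c2} gives $\sum_m\pim\mum^4\le1+2K$. By Lemma~\ref{lem} and independence across strata,
\[
\var(\hat\sigma_S^2)\le A\sum_m\pim^2\frac{\mum^4}{\nm}=\frac An\sum_m\pim\mum^4 .
\]
By Lemma~\ref{lem}, the Cauchy--Schwarz inequality and the identity $\sum_m\pim/\nm=M/n$,
\[
|b_n|\le A\sum_m\pim\frac{\mum^2}{\nm^{1/2}}\le A\Big(\frac Mn\Big)^{1/2}\Big(\sum_m\pim\mum^4\Big)^{1/2}.
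\]

(ii) By (i), $b_n$ is bounded and $\hat\sigma_S^2-\sigma_S^2=b_n+o_P(1)$. So \eqref{eq:cons} is equivalent to $b_n\to0$. Since $\Gamma\ge0$ and $E(s^2_{[m]1})=S^2_{[m]1}$, we have $\sigma_S^2+b_n\ge c\sum_m\pim S^2_{[m]1}/\rhom$, and the right side has a positive limit. Along any subsequence on which $b_n\to b$, Proposition~\ref{prop:clt} and Slutsky's lemma therefore give
\[
\sqrt n(\hat\tau-\tau)/\hat\sigma_S\dto\mathcal N\left(0,\frac{\lim\sigma^2}{\lim\sigma_S^2+b}\right).
\]
This agrees with \eqref{eq:stud} if and only if $b=0$. \qed

\subsection{Proof of Proposition~\ref{prop:clt}}

For $i\in[m]$, let $w_i$ be $Y_i(1)/\rhom+Y_i(0)/(1-\rhom)$ minus its stratum mean. Then $\sqrt n(\hat\tau-\tau)=n^{-1/2}\sum_iZ_iw_i$ and $\sum_iw_i^4=O(n)$. In particular, $\sum_iw_i^2=O(n)$ and $\max_i|w_i|=O(n^{1/4})$.

Generate the assignment from independent uniform variables $U_i$ on $(0,1)$, by treating the $\nm[1]$ units with the smallest $U_i$ in stratum $m$. Call a stratum large if $\nm>n^{1/5}$. Set $Z_i'=I(U_i\le\rhom)$ in large strata and $Z_i'=Z_i$ in the others.

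In a large stratum, condition on $J=\sum_{i\in[m]}Z_i'$. The units with $Z_i\ne Z_i'$ form a simple random sample of size $|J-\nm[1]|$, on which $Z_i-Z_i'$ has a fixed sign. Since $E|J-\nm[1]|\le\nm^{1/2}$, the sum $\sum_{i\in[m]}(Z_i-Z_i')w_i$ has mean zero and variance at most $\nm^{-1/2}\sum_{i\in[m]}w_i^2$. Summing over the independent strata gives
\[
E\Big\{n^{-1/2}\sum_i(Z_i-Z_i')w_i\Big\}^2=O(n^{-1/10}).
\]
Thus $n^{-1/2}\sum_iZ_i'w_i$ has standard deviation $\sigma+o(1)$. It is a sum of independent centered terms: $n^{-1/2}(Z_i'-\rhom)w_i$ for each unit of a large stratum, and $n^{-1/2}\sum_{i\in[m]}Z_iw_i$ for each other stratum. These terms are uniformly $O(n^{-1/2+1/5+1/4})=o(1)$, so the Lindeberg--Feller theorem applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Le Cam's method with two priors on the population. Under $\Pi_0$, the values $Y_i(1)=Y_i(0)$ are $n$ independent Bernoulli$(1/2)$ variables. Under $\Pi_1$, all $2n$ potential outcomes are independent Bernoulli$(1/2)$ variables. In both cases the observed outcomes are independent Bernoulli$(1/2)$ variables, independent of the assignment. So $\hat V$ has the same law under both priors.

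(i) For binary outcomes with stratum means $a$ and $b$, we have $\Gamma(G_{[m]},F_{[m]})=\min(a,b)-ab$. With $d_m=|a-b|$, it follows that
\[
v_{[m]}=\frac{S^2_{[m]1}}{\rhom}+\frac{S^2_{[m]0}}{1-\rhom}-\frac{\nm}{\nm-1}\,d_m(1-d_m).
\]
Each $S^2_{[m]z}$ has mean $1/4$ under both priors. Under $\Pi_0$, $d_m=0$. Under $\Pi_1$, with $N=\nm\ge4$, the variable $Nd_m$ is distributed as $|\mathrm{Bin}(2N,1/2)-N|$. Hence
\[
E\{d_m(1-d_m)\}=\binom{2N}{N}4^{-N}-\frac1{2N}\ge\frac1{2\sqrt N}-\frac1{2N}\ge\frac1{4\sqrt N}.
\]
The two prior means of $\sigma_S^2$ thus differ by at least $(4n)^{-1}\sum_m\nm^{1/2}$. The common mean of $\hat V$ is at least half this distance from one of them, which proves (i).

(ii) The gap just found is at least $M/(2n)$. Consider the four quantities in Conditions~\ref{c3} and \ref{c4}. Their prior means are bounded. They are also at least $1/4$, because $S^2_{[m]\tau}$ has mean $0$ or $1/2$ and $\sigma_S^2\ge\sigma^2$. Changing the outcomes of one unit changes each quantity by $O(1/n)$. A function of $n$ independent variables that changes by at most $d$ in each argument has variance at most $nd^2/4$ \citep[Corollary~3.2]{blm}. So with prior probability tending to one, all four quantities lie within $n^{-1/4}$ of their means. Call such populations typical.

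Pass to a subsequence on which $M/n$ is bounded away from zero and all these means converge. Let $\theta_0>\theta_1$ be the limiting means of $\sigma_S^2$ under the two priors. The events $|\hat V-\theta_j|<(\theta_0-\theta_1)/2$, $j=0,1$, are disjoint. Along a further subsequence, the event for one fixed $j$ has probability at most $1/2$. For all large $n$, some population typical under $\Pi_j$ then gives it randomization probability at most $2/3$. These populations satisfy Conditions~\ref{c2}--\ref{c4} and have $\sigma_S^2\to\theta_j$, which proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:boot}}

The imputed population is co-monotonic within strata, so $\sigma^*=\sigma_S^*$. An observation in arm $z$ is imputed to at most $\lceil n_{[m],1-z}/\nm[z]\rceil\le1/c$ units of the other arm. The imputed population therefore satisfies Condition~\ref{c2} with constant $(1+1/c)K$.

Each imputed stratum contains the observed values, so $(\nm-1)S^{*2}_{[m]z}\ge(\nm[z]-1)s^2_{[m]z}$. Together with $0\le2\Gamma(P,Q)\le\Gamma(P,P)+\Gamma(Q,Q)$, this gives
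\[
\sigma^{*2}\ge\frac c2\sum_m\pim(s^2_{[m]1}+s^2_{[m]0})\ge\frac{c^2}2\hat\sigma_S^2 .
\]
By Theorem~\ref{thm:main}, there is an $\eta>0$ such that $\pr(\sigma^{*2}\ge\eta)\to1$.

For each large $n$, among the finitely many assignments with $\sigma^{*2}\ge\eta$, choose one that maximizes $\sup_t|\pr^*(T^*\le t)-\Phi(t)|$. Proposition~\ref{prop:clt} and Theorem~\ref{thm:main}(i) apply to the resulting nonrandom sequence of imputed populations. Since $M/n\to0$, they give $T^*\dto\mathcal N(0,1)$ along that sequence. As $\Phi$ is continuous, the maximum tends to zero. \qed

\end{document}
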